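# DICTIONARY OR LOOKUP TABLE: THE WIDTH THRESHOLD OF NORM-CONTROLLED RELU AUTO-ENCODERS ON SPARSE BINARY CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study weight-tied ReLU auto-encoders whose rows have a fixed norm, under the population squared loss with no sparsity penalty. Each data point is a sum of $m$ out of $k$ incoherent dictionary items, plus Gaussian noise. We assume that the law of the support is comparable to the uniform law, that the squared row norm is a large multiple of the logarithm of the width, and that the noise is small but dominates the coherence.

For fixed $m\ge2$ we determine, up to a polylogarithmic factor, how wide such a network can be and still learn the dictionary. From width $k$ to width $k^m/\mathrm{polylog}\,k$, every near-minimizer codes most signals with exactly $m$ neurons, one for each item present. From width $\binom km$ on, every near-minimizer acts as a lookup table on most signals. For growing $m$, recovery holds up to width $(k/\mathrm{poly}(m\log k))^{m/4}$, with inverse-polynomial noise and coherence. For untied norm-bounded auto-encoders with accurate reconstruction and fixed $m\geq 3$, we also find the exact width exponents at which sparsity below $m$ becomes possible and at which sparsity $m$ stops identifying the dictionary. They are $m$ and $m-1$. The results concern optimal networks, not the convergence of SGD.

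## 1 INTRODUCTION

A weight-tied ReLU auto-encoder of width $n$ has parameters $W\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$. Its output and its population loss are

$$\hat x(x)=W^T(Wx+b)_+,\qquad L(W,b)=\tfrac12E\|x-\hat x(x)\|^2. \tag{1}$$

It is *norm-controlled* if every row of $W$ has norm exactly $c$.

The paper *Demystifying overcomplete nonlinear auto-encoders* [1] studies SGD for this network when each data point is a noisy copy of one dictionary item. It asks whether global minimizers of $L$ correspond to the parameters that generate the data. It also argues that widening the network helps, and it leaves $m$-sparse data open. We address two questions that arise from this:

- On $m$-sparse data, does minimizing (1) recover the dictionary and the sparse code?
- How far can the network be widened before the answer changes?

**Sparsity without a penalty** The loss (1) contains no sparsity term. We show that noise and norm control create one. An active neuron multiplies the noise along its direction by $c^2$, so each active neuron has an almost fixed price.

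**Composite features** A price on activity should be harmful in a wide network. If $m$ is even, a sum of $m$ items is also a sum of $m/2$ pairs of items. So at width $\binom k2$ there is already a wrong dictionary with sparser codes than the true one. Composite features of this kind are a known concern for sparse auto-encoders [2].

**What the encoder rules out** Our main finding is that a norm-bounded encoder cannot exploit such dictionaries. A neuron for a pair fires on almost every support that contains the pair, whether or not it is needed there. We prove that no combination of such neurons, of any orders and with any cancellations, reconstructs accurately with fewer than $m$ active neurons on typical inputs. For fixed $m$ and nearly uniform supports, this remains true until there is nearly one neuron per support.

## 2 PRELIMINARIES

**Notation** We write $\mu_1,\dots,\mu_k$ for the dictionary items, which are the rows of $W^*$ in [1], and $\mu_A=\sum_{j\in A}\mu_j$. Matrix norms are operator norms. The falling factorial is $(a)_l=a(a-1)\cdots(a-l+1)$. Sums over $i\ne i'$ run over ordered pairs, and $A\subset S$ allows equality.

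| Model | Network | Guarantee |
|---|---|---|
| $k$ (dictionary size), $m$ (sparsity) | $n$ (width) | $\varepsilon\in(0,\frac12]$ (accuracy) |
| $\lambda$ (coherence), $\sigma$ (noise) | $c$ (row norm) | $r+1$ (width exponent) |
| $K$ (non-uniformity) | $\gamma$ (gain) | $\Delta$ (excess loss) |

### 2.1 NORM-CONTROLLED AUTO-ENCODERS

An *auto-encoder of gain* $\gamma\ge1$ is a map

$$\hat x(x)=\sum_{i=1}^nh_i(x)u_i,\qquad h_i(x)=(\langle w_i,x\rangle+\theta_i)_+,\qquad \|u_i\|=1,\quad\|w_i\|\le\gamma. \tag{2}$$

The biases are unrestricted. The norm-controlled network (1) is the case $\gamma=c^2$, $u_i=W_{i\star}/c$, $w_i=\gamma u_i$, $\theta_i=cb_i$. Neuron $i$ is *active* at $x$ if $h_i(x)>0$, and $N(x)$ is the number of active neurons.

### 2.2 AN $m$-SPARSE DICTIONARY LEARNING MODEL

The items are unit vectors with $|\langle\mu_j,\mu_{j'}\rangle|\le\lambda$ for $j\ne j'$. We allow $k\gg d$. Let $m\ge2$. The data are

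$$x=\mu_S+\sigma z,\qquad z\sim N(0,I_d),\quad\sigma>0. \tag{3}$$

Here $S$ is an $m$-element subset of $[k]$, independent of $z$, whose law $\pi$ satisfies

$$K^{-1}\le\tbinom km\,\pi(S)\le K\quad\text{for all }S.$$

Items may therefore be correlated and have unequal frequencies, within the factor $K$.

**Definition 1.** Let $y_S=\sum_{j\in S}\alpha_j\mu_j$ be the signal, so that all $\alpha_j=1$ in (3). The code at an input $x$ is **$\varepsilon$-correct** if exactly $m$ neurons are active and they can be labelled $i(j)$, $j\in S$, so that

$$\|h_{i(j)}(x)\,u_{i(j)}-\alpha_j\mu_j\|\le\varepsilon\quad\text{for all }j\in S.$$

## 3 MAIN RESULTS

Let $L^*$ be the infimum of $L$ over norm-controlled networks with the given $n$ and $c$. We measure the excess loss of a network by

$$\Delta=\frac{L(W,b)-L^*}{\sigma^2c^4}.$$

For an integer $1\le r\le m-1$, put $\Lambda=1$ if $r\le m/4$, and $\Lambda=2^r$ otherwise. Below, $C$ is a sufficiently large absolute constant.

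**Theorem 1 (Dictionary).** *Consider model (3). Let $1\le r\le m-1$ and $B=\Lambda Kmc^2/\varepsilon$. Suppose that*

- *the row norm satisfies $c^2\ge C\log(n/\varepsilon)$;*
- *the noise satisfies $B^C\lambda\le\sigma\le B^{-C}$;*
- *the width satisfies $k\le n\le(k/B^C)^{r+1}$.*

*Then for every norm-controlled network,*

$$\Pr_{S\sim\pi}\big(\text{the code at }\mu_S\text{ is }\varepsilon\text{-correct}\big)\ge1-\varepsilon-800\,m\Delta .$$

**Theorem 2 (Lookup table).** *Consider model (3) with $k\ge2m$. Suppose that the first two conditions of Theorem 1 hold with $B=mc^2/\varepsilon$, and that $n\ge\binom km$. Then for every norm-controlled network, with probability at least $1-\varepsilon-16\Delta$, exactly one neuron $i$ is active at $\mu_S$, and $\|h_i(\mu_S)u_i-\mu_S\|\le\varepsilon$.*

**Interpretation** Fix $m$, $K$ and $\varepsilon$, take $r=m-1$, and let $c^2$ be a large multiple of $\log k$. Near-minimizers learn the dictionary up to width $k^m/\mathrm{polylog}\,k$, and memorize supports at width $\binom km$. The noise per coordinate can be $1/\mathrm{polylog}\,k$. Random unit vectors have $\lambda=O(\sqrt{\log k/d})$, so $d=\mathrm{polylog}\,k$ is enough.

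More generally, if $m=o(\log k)$ and $K,c,1/\varepsilon\le k^{o(1)}$, then under the stated norm and noise conditions the transition is at width $k^{(1-o(1))m}$. For larger $m$, the choice $r=\lfloor m/4\rfloor$ makes every condition polynomial in $m$. It gives recovery up to width $(k/\mathrm{poly}(m\log k))^{m/4}$, which we do not claim is sharp.

Theorem 1 also bounds the distance used in [1]:

$$\Theta(W,W^*)=\frac1k\sum_j\min_i\sin^2\angle(W_{i\star},\mu_j)\le\varepsilon^2+K(\varepsilon+800m\Delta).$$

Indeed, an item that lies in a correctly coded support contributes at most $\varepsilon^2$. The fraction of other items is at most the uniform probability of an incorrectly coded support.

**Untied networks and general amplitudes** The structural part of the proof needs neither tied weights nor binary coefficients. It therefore applies to ReLU sparse auto-encoders of the form (2), whatever objective they were trained on.

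**Theorem 3 (Sparsity against width).** *Let $x=y_S+\nu$ with $S$ uniform. Let the amplitudes $(\alpha_1,\dots,\alpha_k)\in[\alpha_0,1]^k$, where $\alpha_0>0$, and the noise $\nu$ have any joint law independent of $S$. Let $1\le r\le m-1$ and $B=\Lambda m\gamma/(\alpha_0\varepsilon)$. Consider an auto-encoder of gain $\gamma$ with*

$$\lambda\le B^{-C},\qquad E\|\hat x(x)-y_S\|\le B^{-C},\qquad n\le(k/B^C)^{r+1}.$$

*(a) Then $E\,N(x)\ge m-\varepsilon$.*

*(b) Let $m\ge3$ and $r=m-2$, and replace $C$ by a sufficiently large constant $C_m$ depending only on $m$. If $E\,N(x)\le m+B^{-C_m}$, then the code at $x$ is $\varepsilon$-correct with probability at least $1-\varepsilon$.*

These hypotheses can be met. When $\nu=0$, the network $u_j=\mu_j$, $h_j(x)=(\langle\mu_j,x\rangle-m\lambda)_+$ has at most $m$ active neurons and error at most $2m^2\lambda$.

The next result shows that both exponents in Theorem 3 are optimal. It also shows that the bound on the gain, and the noise in Theorem 1, cannot be dropped.

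**Proposition 1.** *Let $m\ge3$, with orthonormal items, unit amplitudes and no noise. Exact reconstruction is achieved by each of the following.*

1. *A network of width $\binom km$ and gain $m$, with one active neuron.*
2. *A network of width $\binom k{m-1}$ and gain $1$, with $m$ active neurons, each a normalized sum of $m-1$ items.*
3. *A network of width at most $2k^{\lceil m/2\rceil}$ and gain $\sqrt{mk}$, with two active neurons.*
4. *For $d>k$ and any $c\ge1$, a norm-controlled network of width $2k$ with $\Theta=\frac12$.*

## 4 RELATED WORKS

The architecture, the norm constraint and the distance $\Theta$ come from [1]. That paper takes $m=1$ and bounded noise, whereas we take Gaussian noise that dominates the coherence. Its one-step analysis evaluates the residual as though a single neuron were active. Interactions between neurons are the main issue here, and we use none of its results.

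Rangamani et al. [3] show that the gradient of the loss is asymptotically small near the true dictionary. Nguyen, Wong and Hegde [4] prove convergence from a nearby initialization. Chen et al. [5] prove recovery for a particular bias-adaptation algorithm. For global minimizers of tied ReLU networks, Cui et al. [6] prove uniqueness at $n=k$ in a limit where codes are essentially 1-sparse. Tang et al. [7] exhibit zero-loss solutions that recover no feature.

**Identifiability of wide dictionaries** Sulam, You and Zhu [8] bound the recovery error of an oversized dictionary through its 1-sparse risk. They leave open a bound through the risk at the true sparsity. Nelson, Karaletsos and Locatello [9] prove near-identifiability when the learned dictionary is an approximate restricted isometry and the codes have densities.

The closest result to Theorem 3 is due to Peng, Kleinberg and Garg [10]. They show that no exact dictionary with a lower restricted isometry property has sparser codes than the true one, provided that the amplitudes on a support are not confined to finitely many proper subspaces. Binary codes violate this assumption, and the dictionary of pairs shows that they admit sparser representations. We need no richness of amplitudes and no conditioning of the learned dictionary. In exchange we use the form of the encoder, and we need stronger incoherence and nearly uniform supports. We know of no earlier result that locates the width threshold for (1).

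**Tools** Arpit et al. [11] observed that contractive and, to second order, denoising objectives penalize the number of active ReLU units. Their denoising expansion also penalizes overlaps between units, and a related overlap penalty is imposed explicitly in [9]. Lemma 1 is a non-asymptotic counterpart for the plain loss. It uses Gaussian integration by parts and Price's formula [12]. Lemma 4 is a quantitative form of the full rank of inclusion matrices [13], and we prove it directly. The bound on heavy sets in Lemma 3 is the standard argument behind the Johnson bound.

## 5 ANALYSIS

The proof has three parts. Part I bounds the loss below by a price on active neurons and on their overlaps. Part II shows that the neurons active at a typical signal approximately span every item in it. Part III concludes that at least $m$ neurons are active, and treats the case of equality. All proofs are in the Appendix.

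We write $N(S)=N(y_S)$ and $\mathrm{err}(S)=\|y_S-\hat x(y_S)\|$.

### 5.1 PART I: THE PRICE OF AN ACTIVE NEURON

In this part the network is norm-controlled and the data follow (3). Put $\kappa=1-2/\gamma$ and $\zeta=n^2e^{-\gamma/128}$, and assume $c\ge16$ and $\zeta\le1$. Define

$$Q(S)=\frac{E[\|x-\hat x(x)\|^2\mid S]-\sigma^2d}{\sigma^2\gamma^2}+2\zeta .$$

Then $E_\pi Q$ exceeds its infimum over networks by exactly $2\Delta$.

**Lemma 1 (Implicit penalty).** *Let $P=\{i:h_i(\mu_S)\ge\sigma c^3/8\}$. For every $S$,*

$$Q(S)\ge\kappa|P|+\frac{N(S)-|P|}8+\frac12\sum_{i\ne i'\in P}\langle u_i,u_{i'}\rangle^2,\qquad \mathrm{err}(S)\le2\sigma\gamma^2(1+Q(S)).$$

*In particular, $Q(S)\ge N(S)/8\ge0$.*

**Lemma 2 (Two competitors).** *Suppose that $\gamma m^2\lambda\le\frac14$ and $\sigma c^3\le4$.*

*(a) If $n\ge k$, some network has $Q(S)\le\kappa m+3m^4\lambda^2/\sigma^2+4\zeta$ for all $S$.*

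*(b) If $n\ge\binom km$ and $\gamma\ge8m$, some network has $Q(S)\le\kappa+4\zeta$ for all $S$.*

### 5.2 PART II: THE ACTIVE NEURONS SPAN THE ACTIVE ITEMS

Now take any auto-encoder of gain $\gamma$ and fixed amplitudes in $[\alpha_0,1]$. Write $y_j=\alpha_j\mu_j$ and $y_A=\sum_{j\in A}y_j$. In Parts II and III, $S$ is uniform. Let $M\ge64$ and $\eta=\Lambda^{-1}M^{-14}$, and assume

$$m,\ \gamma,\ E\,N(S)\le M,\qquad E\,\mathrm{err}(S)\le\eta,\qquad\lambda\le\eta^2/2,\qquad n\le(\eta^4k)^{r+1}. \tag{H}$$

**Definition 2.** Put $\xi=\gamma m\eta$. The **heavy set** of neuron $i$ is $H_i=\{j:|\langle w_i,\mu_j\rangle|>\gamma\eta\}$. The neuron is **tonic** if $h_i(0)>2\xi$. Set

$$\beta_{i,A}=(h_i(y_A)-2\xi)_+$$

if $i$ is tonic and $A=\emptyset$, or if $i$ is not tonic, $A\subset H_i$ and $|A|\le r$. In all other cases set $\beta_{i,A}=0$. Let

$$V_A=\sum_i\beta_{i,A}u_i,\qquad I(S)=\{(i,A):A\subset S,\ \beta_{i,A}>0\}.$$

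A pair $(i,A)\in I(S)$ is **exact** if $A=S\cap H_i$.

The next lemma says that the output is nearly a sum of fixed vectors, one for each small subset of $S$.

**Lemma 3 (Expansion over subsets).** *Under (H):*

*(a) Every exact pair satisfies $\xi\le h_i(y_S)-\beta_{i,A}\le3\xi$.*

*(b) $E|I(S)|\le2M$, and the expected number of inexact pairs is at most $2M\eta$.*

*(c) $E\|y_S-\sum_{A\subset S}V_A\|\le16M^3\eta$.*

We would like to isolate an item by removing it from the input. But inputs with $m-1$ items never occur, and the network need not reconstruct them. The following lemma extrapolates to them, with a weight that depends on $|A|$.

**Lemma 4 (Extrapolation).** *Let $k\ge2m$ and $1\le J\le m$. Let $F_A$ be arbitrary vectors indexed by the sets with $|A|\le m-1$, and put $F_A=0$ for larger sets. If $T$ is a uniform $(m-1)$-set, then*

$$E\Big\|\sum_{A\subset T}\frac{m}{m-|A|}F_A\Big\|\le2^JE\Big\|\sum_{A\subset S}F_A\Big\|+2^JE\sum_{A\subset S}\frac{(|A|)_J}{(m)_J}\|F_A\| .$$

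For $j\in S$ and $A\subsetneq S$, define

$$\chi(j,A)=\begin{cases}1&j\in A,\\[2pt] \dfrac{1-|A|}{m-|A|}&j\notin A.\end{cases}$$

**Definition 3.** A support $S$ is **regular** if all pairs in $I(S)$ are exact and

$$D(S):=\sum_{j\in S}\Big\|y_j-\sum_{(i,A)\in I(S)}\chi(j,A)\beta_{i,A}u_i\Big\|\le\frac1M .$$

**Theorem 4.** *Under (H), $S$ is regular with probability at least $1-1/M$.*

### 5.3 PART III: THE CASE OF EXACTLY $m$ ACTIVE NEURONS

At a regular $S$, the pairs in $I(S)$ belong to distinct active neurons. We identify $I(S)$ with this set of neurons and write $A_i=S\cap H_i$.

**Lemma 5 (Rank).** *Assume (H) and $M>2/\alpha_0$, and let $S$ be regular. Then $m\le|I(S)|\le N(S)$, and the sets $A_i$, $i\in I(S)$, are not all empty. If $N(S)=m$ and all these sets are singletons, the code at $y_S$ is $(2/M)$-correct.*

By Proposition 1(2), having $m$ active neurons does not force singletons. For tied networks, a small overlap does.

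**Lemma 6 (Overlap).** *Assume (H), with a norm-controlled network, unit amplitudes and $M\ge100m$. Let $S$ be regular, with $|I(S)|=m$ and $\sum_{i\ne i'\in I(S)}\langle u_i,u_{i'}\rangle^2\le1/(200m)$. Then $|A_i|=1$ for all $i\in I(S)$.*

For untied networks, we apply Lemma 4 to the number of neurons instead.

**Lemma 7 (Counting).** *Let $m\ge3$ and $k\ge2m$. Let $Z_A$ be nonnegative integers that vanish for $|A|>m-2$, and let $Z(S)=\sum_{A\subset S}Z_A$. With probability $1-O_m(E|Z(S)-m|)$,*

$$Z_A=0\ \text{ for all }A\subset S\text{ with }|A|\ge2,\qquad Z_\emptyset+mZ_{\{j\}}=m\ \text{ for all }j\in S.$$

## 6 OPEN PROBLEMS

Theorem 1 shows that a small excess population loss implies recovery. It does not show that SGD reaches such a loss, and it gives no sample bound. Its guarantee covers most items rather than every item.

For $r>m/4$, our conditions contain a power of $2^r$. Removing it would give the sharp width exponent for sparsity well beyond $\log k$. Finally, we do not know what the minimizers are when the coherence dominates the noise, or when many supports have probability zero.

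## REFERENCES

[1] *Demystifying overcomplete nonlinear auto-encoders: fast SGD convergence towards sparse representation from random initialization.* Manuscript.

[2] P. Leask et al. Sparse autoencoders do not find canonical units of analysis. arXiv:2502.04878.

[3] A. Rangamani et al. Sparse coding and autoencoders. ISIT, 2018.

[4] T. Nguyen, R. Wong, C. Hegde. On the dynamics of gradient descent for autoencoders. AISTATS, 2019.

[5] S. Chen, H. Sheen, X. Xiong, T. Wang, Z. Yang. Taming polysemanticity in LLMs: provable feature recovery via sparse autoencoders. arXiv:2506.14002.

[6] J. Cui, Q. Zhang, Y. Wang, Y. Wang. On the limits of sparse autoencoders: a theoretical framework and reweighted remedy. arXiv:2506.15963.

[7] Y. Tang et al. A unified theory of sparse dictionary learning in mechanistic interpretability: piecewise biconvexity and spurious minima. arXiv:2512.05534.

[8] J. Sulam, C. You, Z. Zhu. Recovery and generalization in over-realized dictionary learning. arXiv:2006.06179.

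[9] W. Nelson, T. Karaletsos, F. Locatello. Toward identifiable sparse autoencoders. arXiv:2605.31245.

[10] K. Peng, J. Kleinberg, N. Garg. A testable theory of atomic features. arXiv:2610.05794.

[11] D. Arpit, Y. Zhou, H. Ngo, V. Govindaraju. Why regularized auto-encoders learn sparse representation? ICML, 2016.

[12] R. Price. A useful theorem for nonlinear devices having Gaussian inputs. IRE Trans. Inform. Theory, 1958.

[13] D. H. Gottlieb. A certain class of incidence matrices. Proc. Amer. Math. Soc., 1966.

## 7 APPENDIX

***Proof of Theorem 1.*** We may assume $\Delta\le1$. Take $M=1000Km^2\gamma/\varepsilon$. Since $B\ge4$, we have $M\le B^7$ and $\eta\ge B^{-99}$. Recall that $m\le k\le n$. For large $C$, the hypotheses give the assumptions of Lemmas 1 and 2(a), the last two conditions of (H), and

$$\varepsilon_1:=3m^4\lambda^2/\sigma^2+4\zeta\le\frac{\varepsilon}{800m},\qquad8\sigma\gamma^2Km\le\eta .$$

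By Lemma 2(a),

$$E_\pi Q\le\kappa m+2\Delta+\varepsilon_1\le3m. \tag{4}$$

Since $Q\ge0$, its uniform mean is at most $3Km$. By Lemma 1, the uniform means of $N(S)$ and $\mathrm{err}(S)$ are at most $24Km\le M$ and $8\sigma\gamma^2Km\le\eta$. So (H) holds, and Theorem 4 gives $\pi(\text{not regular})\le K/M$.

Let $S$ be regular. By Lemma 3(a), every neuron in $I(S)$ has activation at least $\xi\ge\sigma c^3/8$. Hence $I(S)\subset P$, and Lemmas 1 and 5 give $Q(S)\ge\kappa m$.

Suppose also that the code at $\mu_S$ is not $\varepsilon$-correct. If $N(S)>m$, Lemma 1 gives $Q(S)\ge\kappa m+\frac18$. Otherwise $N(S)=|I(S)|=m$. Since $2/M\le\varepsilon$, Lemmas 5 and 6 then force the overlap sum to exceed $1/(200m)$. In both cases $Q(S)\ge\kappa m+1/(400m)$. Therefore

$$E_\pi Q\ge\kappa m\Big(1-\frac KM\Big)+\frac{\pi(\text{regular and not correct})}{400m}.$$

Comparing with (4),

$$\pi(\text{not correct})\le\frac KM+400m\Big(2\Delta+\varepsilon_1+\frac{mK}M\Big)\le\varepsilon+800m\Delta.\qquad\square$$

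***Proof of Theorem 2.*** Again assume $\Delta\le1$. Since $n\ge\binom km\ge2^m$, we have $\gamma\ge8m$. Lemma 2(b) gives $E_\pi Q\le\kappa+2\Delta+4\zeta\le4$. By Lemma 1 and Markov's inequality,

$$\pi(\mathrm{err}>\varepsilon)\le\varepsilon':=10\sigma\gamma^2/\varepsilon.$$

Suppose that $\mathrm{err}(S)\le\varepsilon$. Since $\|\mu_S\|\ge1$, the activations sum to at least $\frac12$. If $N(S)\le8$, one of them is at least $\frac1{16}$, so $P\ne\emptyset$ and $Q(S)\ge\kappa+(N(S)-1)/8$. If $N(S)\ge9$, then $Q(S)\ge\frac98$. In both cases $Q(S)\ge\kappa+\frac18 1_{\{N(S)\ge2\}}$.

The failure probability is therefore at most $\varepsilon'+8(2\Delta+4\zeta+\varepsilon')\le\varepsilon+16\Delta$. $\square$

***Proof of Theorem 3.*** In both parts we may assume $E\,N(x)\le m+1$. Take $M=64m^2\gamma/(\alpha_0\varepsilon)$ in (a). In (b), multiply this by a large constant depending on $m$.

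Condition on $\omega=(\alpha_1,\dots,\alpha_k,\nu)$ and absorb $\langle w_i,\nu\rangle$ into $\theta_i$. This puts us in the setting of Part II. Call $\omega$ *good* if (H) holds. By Markov's inequality, applied to the conditional means of $N$ and of the error, $\omega$ is good with probability at least $1-(m+2)/M$.

By Theorem 4 and Lemma 5, with probability at least $1-(m+3)/M$,

$$\omega\text{ is good},\qquad S\text{ is regular},\qquad m\le|I(S)|\le N(x). \tag{5}$$

Hence $E\,N(x)\ge m-m(m+3)/M\geq m-\varepsilon$, which proves (a).

For (b), we have $E\,N(x)\le m+1/M$. The identity $|X-m|=X-m+2(m-X)_+$ and (5) give $E|N(x)-m|=O_m(1/M)$.

For good $\omega$, let $Z_A=\#\{i:\beta_{i,A}>0\}$, so that $Z(S)=|I(S)|$. This is at most $N(x)$ plus the number of inexact pairs. By Lemma 3(b), (5) and the same identity,

$$E\big[|Z(S)-m|\,1_{\{\omega\text{ good}\}}\big]=O_m(1/M).$$

Apply Lemma 7 for each good $\omega$ and average. With probability $1-O_m(1/M)\ge1-\varepsilon$, its conclusion holds, (5) holds, and $N(x)=m$.

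On this event there are two possibilities. Either $Z_\emptyset=m$ and $Z_{\{j\}}=0$ for all $j\in S$, or $Z_\emptyset=0$ and $Z_{\{j\}}=1$ for all $j\in S$. Lemma 5 excludes the first, and shows that the code is $\varepsilon$-correct in the second. $\square$

### 7.1 PART I: THE PRICE OF AN ACTIVE NEURON

Fix $S$. Put $\rho=\sigma\gamma$, $t=c/8$ and $\tau=\Phi(-t)\le e^{-\gamma/128}$, where $\Phi$ is the standard normal distribution function. Write

$$h_i(x)=\rho X_i,\qquad X_i=(s_i+g_i)_+,\qquad g_i=\langle u_i,z\rangle,\qquad s_i=(\langle w_i,\mu_S\rangle+\theta_i)/\rho.$$

Then $P=\{i:s_i\ge t\}$. Let $p_i=\Phi(s_i)$, $v_i=\mathrm{Var}\,X_i$ and $e=\mu_S-E[\hat x(x)\mid S]$. We have

$$x-\hat x(x)=e+\sigma z-\rho\sum_i(X_i-EX_i)u_i.$$

Integration by parts gives $E[g_iX_i]=p_i$. Expanding the square,

$$Q(S)-2\zeta=\frac{\|e\|^2}{\rho^2}+\sum_i\Big(v_i-\frac{2p_i}\gamma\Big)+\sum_{i\ne i'}\langle u_i,u_{i'}\rangle\,\mathrm{Cov}(X_i,X_{i'}). \tag{6}$$

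Price's formula states that

$$\mathrm{Cov}(X_i,X_{i'})=\int_0^{\langle u_i,u_{i'}\rangle}\Pr\nolimits_a(g>-s_i,\ g'>-s_{i'})\,da,$$

where $g,g'$ are standard normal with correlation $a$. It follows that $v_i\le p_i$, and that

$$\langle u_i,u_{i'}\rangle^2(p_i+p_{i'}-1)_+\le\langle u_i,u_{i'}\rangle\mathrm{Cov}(X_i,X_{i'})\le\langle u_i,u_{i'}\rangle^2\min(p_i,p_{i'}). \tag{7}$$

In particular, every cross term in (6) is nonnegative. Lemma 8(a) below gives

$$\big|\,\mathrm{err}(S)-\|e\|\,\big|\le\rho\sum_i\Phi(-|s_i|). \tag{8}$$

***Proof of Lemma 1.*** We bound $v_i-2p_i/\gamma$ in three ranges, using Lemma 8.

- If $s_i\ge t$, then $v_i\ge p_i^2\ge1-2\tau$. The term is at least $\kappa-2\tau$.
- If $-t\le s_i<t$, then $p_i\le15t^2v_i\le\gamma v_i/4$. The term is at least $v_i/2$.
- If $s_i<-t$, the term is at least $-2\tau$.

Since $n\tau\le\zeta$ and $1-2\tau\ge\frac12$, equations (6) and (7) give

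$$Q(S)\ge\frac{\|e\|^2}{\rho^2}+\kappa|P|+\frac12\sum_{-t\le s_i<t}v_i+\frac12\sum_{i\ne i'\in P}\langle u_i,u_{i'}\rangle^2. \tag{9}$$

An active neuron has $s_i>0$, so $v_i\ge\frac14$. This proves the first inequality.

By (9), $\|e\|\le\rho\sqrt Q\le\rho(1+Q)$, and

$$\sum_i\Phi(-|s_i|)\le\sum_ip_i\le|P|+\frac\gamma4\sum_{-t\le s_i<t}v_i+n\tau\le\gamma Q+1.$$

Now (8) gives $\mathrm{err}(S)\le2\rho\gamma(1+Q)$. $\square$

***Proof of Lemma 2.*** Suppose that every pre-activation at $\mu_S$ has absolute value at least $\frac12$. Since $\rho t\le\frac12$, all $|s_i|\ge t$.

In (6), each diagonal term from $P$ is then at most $\kappa p_i\le\kappa$. Each term that involves a neuron outside $P$ is at most $\tau$. By (8), $\|e\|\le\mathrm{err}(S)+\rho n\tau$. Hence

$$Q(S)\le\kappa|P|+\frac{2\,\mathrm{err}(S)^2}{\rho^2}+\sum_{i\ne i'\in P}\langle u_i,u_{i'}\rangle^2+4\zeta. \tag{10}$$

In both constructions, spare neurons get very negative biases.

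(a) Take $u_j=\mu_j$ and $\theta_j=1-\gamma$. The pre-activation is within $\gamma m\lambda$ of $1$ for $j\in S$, and within $\gamma m\lambda$ of $1-\gamma$ otherwise. So $P=S$, $\mathrm{err}(S)\le\gamma m^2\lambda$, and the overlap sum is at most $m^2\lambda^2$. Apply (10).

(b) For each support take $u_S=\mu_S/\|\mu_S\|$ and $\theta_S=(1-\gamma)\|\mu_S\|$. The pre-activation of this neuron at $\mu_S$ is $\|\mu_S\|$. For $S'\ne S$,

$$\langle\mu_S,\mu_{S'}\rangle-\|\mu_S\|^2\le-1+2m^2\lambda\le-\tfrac12.$$

Since $\|\mu_S\|^2\le2m$, its pre-activation at $\mu_{S'}$ is at most $(2m-\gamma/2)/\|\mu_S\|\le-1$. So $|P|=1$ and $\mathrm{err}(S)=0$. Apply (10). $\square$

### 7.2 PART II: THE ACTIVE NEURONS SPAN THE ACTIVE ITEMS

***Proof of Lemma 3.*** The Gram matrix of the items in $H_i$ has norm at most $1+\lambda|H_i|$. Thus

$$\gamma^2\eta^2|H_i|\le\sum_{j\in H_i}\langle w_i,\mu_j\rangle^2\le\gamma^2(1+\lambda|H_i|),$$

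and $|H_i|\le2/\eta^2$. Put $q=2/(\eta^2k)$, so that $|H_i|/k\le q$. Since $1\le n\le(\eta^4k)^{r+1}$ and $2m\eta\le1$, we have $k\ge\eta^{-4}\geq 2m$ and

$$mq\le\eta,\qquad n(mq)^{r+1}\le(2m\eta^2)^{r+1}\le\eta. \tag{11}$$

(a) The items of $S$ outside $H_i$ change the pre-activation by at most $\xi$ in total. Hence

$$|h_i(y_S)-h_i(y_{S\cap H_i})|\le\xi, \tag{12}$$

which gives the claim.

(b) Exact pairs belong to distinct active neurons, so their expected number is at most $M$. Fix a pair with $\beta_{i,A}>0$. Given $A\subset S$, it is inexact with probability at most

$$\frac{(m-|A|)|H_i|}{k-|A|}\le mq\le\eta.$$

Summing over pairs, $(1-\eta)E|I(S)|\le M$, and the expected number of inexact pairs is at most $\eta E|I(S)|$.

(c) We bound $\sum_iE|h_i(y_S)-\sum_{A\subset S}\beta_{i,A}|$.

Each tonic neuron contributes a pair to every $I(S)$, so there are at most $2M$ of them. The term of each is at most

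$$2\xi+E\sum_{j\in S}|\langle w_i,\mu_j\rangle|\le2\xi+\gamma m(\eta+q)\le4\xi.$$

A neuron that is not tonic has $\beta_{i,A}\le\gamma m$ and $h_i(y_S)\le2\gamma m$. By (12), its error is at most

$$3\xi\,1_{\{h_i(y_S)>0\}}+2\gamma m\,1_{\{|S\cap H_i|>r\}}+\gamma m\cdot\#\{\text{inexact pairs of neuron }i\}.$$

Also $\Pr(|S\cap H_i|>r)\le\binom m{r+1}q^{r+1}\le(mq)^{r+1}$. By (11) and (b), these neurons contribute at most $3M\xi+2\xi+2M\xi$ in expectation.

The total over all neurons is at most $15M\xi\le15M^3\eta$. Adding $E\,\mathrm{err}(S)\le\eta$ proves (c). $\square$

***Proof of Lemma 4.*** Given $T$ and $1\le l\le m$, let $S_l$ consist of a uniform $(m-l)$-subset of $T$ and an independent uniform $l$-subset of its complement. By symmetry, each $S_l$ is marginally a uniform $m$-set.

Fix $A$ of size $s\le m-1$. Let $a=|A\cap T|$ and $b=s-a$. Then

$$\Pr(A\subset S_l\mid T)=f_A(l),\qquad f_A(l):=\frac{(m-l)_a\,(l)_b}{(m-1)_a\,(k-m+1)_b}.$$

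This is a polynomial of degree $s$ in $l$. At $l=0$, where it is no longer a probability, it equals $\frac m{m-s}1_{\{A\subset T\}}$.

Let $R_A=\sum_{l=0}^J(-1)^l\binom Jlf_A(l)$. Then

$$\sum_{A\subset T}\frac{m}{m-|A|}F_A=\sum_{l=1}^J(-1)^{l+1}\binom Jl\,E\Big[\sum_{A\subset S_l}F_A\,\Big|\,T\Big]+\sum_AR_AF_A .$$

The first sum on the right has expected norm at most $2^JE\|\sum_{A\subset S}F_A\|$. It remains to prove that

$$E|R_A|=2^J\frac{(s)_J}{(m)_J}\Pr(A\subset S). \tag{13}$$

Up to sign, $R_A$ is $\nabla^Jf_A(0)$, where $\nabla$ is the forward difference in $l$. If $s<J$, both sides of (13) vanish. Let $s\ge J$. We use the product rule

$$\nabla^J(gg')(0)=\sum_{p=0}^J\binom Jp\nabla^pg(0)\,\nabla^{J-p}g'(p),$$

with $g(l)=(l)_b$ and $g'(l)=(m-l)_a$. Here $\nabla^pg(0)=b!\,1_{\{p=b\}}$ and $\nabla^pg'(l)=(-1)^p(a)_p(m-l-p)_{a-p}$. So $R_A=0$ if $b>J$, and otherwise

$$|R_A|=\frac{(J)_b\,(a)_{J-b}\,(m-J)_{s-J}}{(m-1)_a\,(k-m+1)_b}.$$

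The probability that $|A\setminus T|=b$ is $\binom sb(m-1)_a(k-m+1)_b/(k)_s$. Moreover, $\binom sb(J)_b(s-b)_{J-b}=\binom Jb(s)_J$. Summing over $b$ gives

$$E|R_A|=2^J(s)_J\,\frac{(m-J)_{s-J}}{(k)_s}.$$

Since $\Pr(A\subset S)=(m)_J(m-J)_{s-J}/(k)_s$, this is (13). $\square$

***Proof of Theorem 4.*** Apply Lemma 4 with $F_{\{j\}}=V_{\{j\}}-y_j$, and $F_A=V_A$ for all other $A$. Take $J=r+1$ if $r>m/4$, and $J=\min(r+1,\lceil7\log_2M\rceil)$ otherwise. Then $2\le J\le m$ and $2^J\le2\Lambda M^7$.

If $J=r+1$, the last term in Lemma 4 is zero. Otherwise $r\le m/4$, and every $A$ with $|A|\le r$ satisfies

$$2^J\frac{(|A|)_J}{(m)_J}\le\Big(\frac{2r}m\Big)^J\le M^{-7}.$$

Only sets with $|A|\ge2$ contribute. These have $\beta_{i,A}\le\gamma m$, so Lemma 3(b) gives $E\sum_{A\subset S,|A|\ge2}\|V_A\|\le2M^3$. In all cases, the last term in Lemma 4 is at most $2M^{-4}$.

Using Lemma 3(c) and multiplying by $(m-1)/m$, we obtain

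$$E\Big\|y_T-\sum_{A\subset T}\frac{m-1}{m-|A|}V_A\Big\|\le2^J\cdot16M^3\eta+2M^{-4}. \tag{14}$$

Now $y_j=y_S-y_{S\setminus\{j\}}$ and $\chi(j,A)=1-\frac{m-1}{m-|A|}1_{\{j\notin A\}}$. If $j$ is a uniform element of $S$, then $S\setminus\{j\}$ is a uniform $(m-1)$-set. So Lemma 3(c) and (14) give

$$E\,D(S)\le m\big[(1+2^J)16M^3\eta+2M^{-4}\big]\le48\Lambda M^{11}\eta+2M^{-3}=50M^{-3}.$$

By Markov's inequality and Lemma 3(b), $S$ fails to be regular with probability at most $50M^{-2}+2M\eta\le1/M$. $\square$

### 7.3 PART III: THE CASE OF EXACTLY $m$ ACTIVE NEURONS

For a regular $S$, let $Y$ have rows $y_j$, $j\in S$, and let $U$ have rows $u_i$, $i\in I(S)$. Write $\beta_i=\beta_{i,A_i}$ and $\Gamma_{ji}=\chi(j,A_i)\beta_i$. Regularity gives

$$\|Y-\Gamma U\|\le1/M. \tag{15}$$

***Proof of Lemma 5.*** The $m$ singular values of $Y$ are at least $\alpha_0\sqrt{1-m\lambda}\ge\alpha_0/2>1/M$. By (15), $\Gamma$ has rank $m$. Hence $m\le|I(S)|\le N(S)$. If all $A_i$ were empty, the rows of $\Gamma$ would be equal, which is impossible.

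Suppose that $N(S)=m$ and all $A_i$ are singletons. Then $\Gamma$ is invertible and has one nonzero entry in each column. So each $j\in S$ has exactly one neuron $i$ with $A_i=\{j\}$. Regularity gives $\|y_j-\beta_iu_i\|\le1/M$, and Lemma 3(a) gives $|h_i(y_S)-\beta_i|\le3\xi\le1/M$. $\square$

***Proof of Lemma 6.*** Put $\iota=(200m)^{-1/2}\le\frac1{20}$. The hypothesis gives $\|UU^T-I_m\|\le\iota$. Together with (15), this shows that the singular values of $U$ and of $\Gamma U$ lie in $[0.97,1.03]$. Those of the square matrix $\Gamma$ therefore lie in $[0.9,1.1]$. Hence

$$\|YU^T-\Gamma\|\le\|Y-\Gamma U\|\,\|U\|+\|\Gamma\|\,\|UU^T-I_m\|\le1.1\,(M^{-1}+\iota).$$

Let $o_i$ be the norm of column $i$ of $\Gamma$ restricted to the rows $j\notin A_i$. Since $w_i=\gamma u_i$, the corresponding entries $\langle\mu_j,u_i\rangle$ of $YU^T$ are at most $\eta$ in absolute value. So

$$o_i\le1.1\,(M^{-1}+\iota)+\eta\sqrt m<0.1/\sqrt m .$$

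Suppose that $s=|A_i|\ne1$. Then $o_i^2=\beta_i^2(s-1)^2/(m-s)$, and the whole column has squared norm

$$o_i^2\Big(1+\frac{s(m-s)}{(s-1)^2}\Big)\le2m\,o_i^2<0.02 .$$

This is impossible, because every column of $\Gamma$ has norm at least $0.9$. $\square$

***Proof of Lemma 7.*** For $1\le t\le m-2$, let $Z^t(S)=\sum_{A\subset S,|A|\le t}Z_A$ and $\delta_t=E|Z^t(S)-m|$. Note that $\delta_{m-2}=E|Z(S)-m|$.

Start from the scalars $Z_A-m1_{\{A=\emptyset\}}$ for $|A|\le t$. Apply Lemma 4 successively with $m'=m,m-1,\dots,t+1$ in place of $m$, each time with $J=m'$, so that its last term vanishes. For a set of size $s$, the weights multiply to $\prod_{m'=t+1}^m\frac{m'}{m'-s}=(m)_s/(t)_s$. Thus, for a uniform $t$-set $T$,

$$E\Big|\sum_{A\subset T}\frac{(m)_{|A|}}{(t)_{|A|}}Z_A-m\Big|\le2^{m^2}\delta_t. \tag{16}$$

If $2\le t\le m-2$, the weight of $Z_T$ is $\binom mt\ge m+1$. The $Z_A$ are nonnegative integers, so the absolute value in (16) is at least $Z_T$. Therefore

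$$E\,[Z^t(S)-Z^{t-1}(S)]=\tbinom mtE\,Z_T=O_m(\delta_t),$$

and hence $\delta_{t-1}=O_m(\delta_t)$. By induction, $E[Z(S)-Z^1(S)]$ and $\delta_1$ are both $O_m(\delta_{m-2})$.

For $t=1$, (16) gives $E|Z_\emptyset+mZ_{\{j\}}-m|=O_m(\delta_{m-2})$ for a uniform item $j$. These random variables are integers. Markov's inequality and a union bound over $j\in S$ finish the proof. $\square$

### 7.4 TECHNICAL LEMMA AND EXAMPLES

**Lemma 8.** *Let $g$ be standard normal, $X=(s+g)_+$, $p=\Phi(s)$ and $v=\mathrm{Var}\,X$. Then:*

*(a) $0\le EX-s_+\le\Phi(-|s|)$.*

*(b) $v\ge p^2$.*

*(c) $p\le15t^2v$ whenever $t\ge2$ and $s\ge-t$.*

*Proof.* We use the standard Mills ratio bound $\varphi(a)/\Phi(-a)\le a+1$ for $a\ge0$, where $\varphi=\Phi'$.

For (a), $EX-s_+=E(g-|s|)_+=\varphi(|s|)-|s|\Phi(-|s|)$, and the bound applies.

For (b), apply Cauchy–Schwarz to $\mathrm{Cov}(g,X)=p$.

For (c), the case $s\ge0$ follows from (b). Let $-t\le s<0$. Integrating the Mills ratio bound over $[|s|,|s|+1/t]$ gives $\Pr(X\ge1/t)\ge e^{-2}p$. With $X'$ an independent copy of $X$,

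$$v=\tfrac12E(X-X')^2\ge\frac{\Pr(X=0)\Pr(X'\ge1/t)}{t^2}\ge\frac p{2e^2t^2}\ge\frac p{15t^2}.\qquad\square$$

***Proof of Proposition 1.***

1. For each $m$-set $A$, take $u_A=\mu_A/\sqrt m$ and $h_A(x)=\sqrt m\,(\langle\mu_A,x\rangle-m+1)_+$. Only $A=S$ is active at $\mu_S$.

2. For each $(m-1)$-set $A$, take $u_A=\mu_A/\sqrt{m-1}$ and $h_A(x)=(\langle\mu_A,x\rangle-m+2)_+/\sqrt{m-1}$. The active neurons are the $m$ sets $A\subset S$. They output $\sum_{A}\mu_A/(m-1)=\mu_S$.

3. Let $a=\lceil m/2\rceil$. For each $a$-set $A$, let $A'=\{j\notin A:j<\max A\}$. Take $u_A=\mu_A/\sqrt a$ and $h_A(x)=\sqrt a\,(\langle\mu_A-\mu_{A'},x\rangle-a+1)_+$. This neuron is active exactly when $A$ consists of the $a$ smallest elements of $S$, and it then outputs $\mu_A$. A symmetric family outputs the sum over the $m-a$ largest elements.

4. Let $v$ be a unit vector orthogonal to all items. For each $j$, take two neurons with $u=(\mu_j\pm v)/\sqrt2$ and $\theta=(1-\gamma)/\sqrt2$. Both have activation $1/\sqrt2$ if $j\in S$, and $0$ otherwise. Together they output $\mu_j1_{\{j\in S\}}$. $\square$
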